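# Playing against Hedge with Fractional Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary with one unit of penalty per round tries to maximize the total loss of Hedge on $N$ options. Anagnostou and Lambrou have shown that greedy play is optimal when the penalties must be binary. We remove this restriction. For every $N$ and every Hedge parameter $\beta\ge1/2$, each optimal adversary is exactly greedy except in a number of rounds bounded independently of the length of the game. For $\beta$ close to 1, at most $N-1$ rounds are fractional, and this bound is attained. For equal weights and a length divisible by $N$, we find the asymptotically sharp length up to which greedy play is optimal among all strategies. Finally, we show that the unrestricted problem is strongly NP-hard.

**Keywords:** Hedge Algorithm, Adversary, Greedy Algorithm, Fractional Penalties, Turnpike Property, NP-Hardness

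## 1. Introduction

A router that spreads traffic over parallel paths plays a repeated game against the competing load. It divides a bet among $N$ options, and an opponent divides a penalty among them. We study the worst opponent of a player who follows Hedge for $T$ rounds.

In Section 2 we state the problem; in Section 3 we treat binary penalties; in Section 4 we develop tools for arbitrary penalties. Section 5 contains our main result: an optimal unrestricted adversary is greedy in all but a bounded number of rounds. Section 6 sharpens it for a slowly adapting player.

### 1.1. Hedge and Its Adversaries

Freund and Schapire have introduced Hedge in [1]. Anagnostou and Lambrou have posed our problem in [2]. Their main result is the optimality of greedy play among binary strategies, with a proof written for two options. In [3] they have identified the rotating scheme (5) below. Building on the two option game, they have also described the unrestricted optimum through a single variable and treated equal weights. For $N=2$ our structural results overlap with that description, and we claim no priority in this case.

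Guo and Mu have found the optimal pure action sequence against Hedge in $2\times2$ zero-sum games [4]. Assos, Dagan and Daskalakis have solved the continuous time problem for all zero-sum games, which determines the discrete optimum within $\eta T/2$, where $\eta=\ln(1/\beta)$ [5]. Assos, Dagan and Rajaraman have proved hardness in general-sum games whose payoff matrices encode the instance [6]. Su and Vlatakis-Gkaragkounis have compared pure and mixed planning in general games [7].

### 1.2. Results and Methods

The following results hold for every $N\ge2$ and allow arbitrary real penalties.

1. If $\beta\ge1/2$, the number of non-greedy rounds of an optimal strategy is bounded independently of $T$ (Proposition 1).
2. If $\eta$ is small and the initial weights are within a factor $\beta$ of each other, we determine the worst loss within order $\eta^{4/3}(1+T\eta^2)$. We also give a condition under which greedy play is *exactly* optimal (Propositions 2 and 3). For equal weights and $N\mid T$, the threshold is $T\eta^2\sim N^3/(N-1)$.
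3. If $\eta$ is small, an optimal strategy has at most $N-1$ fractional rounds, whatever $T$ is (Proposition 4).
4. The bound $N-1$ is attained, and the problem is strongly NP-hard (Proposition 5). Unless P = NP, the polynomial solvability reported in [3] therefore does not extend to a variable number of options.

We borrow several ideas. The logarithmic potential comes from [1]. Subtracting a potential to obtain nonnegative round costs is the dissipativity method of turnpike theory [8]. That method shows that optimal paths stay *near* a steady state, whereas we need exact greediness. Gravin, Peres and Sivan have used an exchange of loops against multiplicative weights [9]. Perturbation along a cycle is classical for concave cost flows [10].

## 2. Problem Formulation

Let $0<\beta<1$, and let $w=w^0$ be a positive probability vector with least entry $w_{\min}$. In round $t$ the adversary chooses a probability vector $\ell^t$ of penalties. Hedge bets $p^t$, where

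$$p_i^t=\frac{w_i^t}{\sum_jw_j^t},\qquad w_i^{t+1}=w_i^t\beta^{\ell_i^t}.\tag{1}$$

**Problem 1** ([2]). *Given $N,T,\beta,w$, choose $\ell^0,\dots,\ell^{T-1}$ to maximize*

$$L=\sum_{t=0}^{T-1}\langle p^t,\ell^t\rangle.\tag{2}$$

We write $L_{\max}$ for the maximum. A round is *binary*, and *hits* option $i$, if $\ell^t$ is the unit vector $e_i$. Otherwise it is *fractional*. A round is *greedy* if it hits an option of maximum weight. The loss under greedy play in all rounds is $L_{\rm gr}$.

Unmarked norms are Euclidean. Let $i_t$ be the index of a largest entry of $\ell^t$. Put $\omega(\ell)=1-\|\ell\|^2$ and $\omega_t=\omega(\ell^t)$. Since $\|\ell\|^2\le\max_i\ell_i$,

$$\|\ell^t-e_{i_t}\|_1\le2\omega_t.\tag{3}$$

The *state* $y^t$ is the vector with zero sum for which $p_i^t$ is proportional to $e^{\eta y_i^t}$. It obeys

$$y^{t+1}=y^t-\ell^t+\mathbf 1/N.\tag{4}$$

Let $\operatorname{osc}y=\max_iy_i-\min_iy_i$. A state is *balanced* if $\operatorname{osc}y\le1$, and *sorted* if $y_1\ge\dots\ge y_N$.

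## 3. Binary and Greedy Schemes

We first need the theorem of [2] for all $N$. An adjacent interchange argument gives it.

**Lemma 1.** *The best binary strategies are exactly the greedy ones. In an optimal solution of Problem 1, the weights $w^t_{i_t}$ hit in consecutive binary rounds are non-increasing.*

**Proof:** Put $c=1-\beta$. Suppose that two consecutive rounds hit weights $a<b$, starting from total weight $W$. They hit different options. Exchanging them preserves the later weights and increases $L$ by

$$\frac{cab}{W}\left(\frac1{W-cb}-\frac1{W-ca}\right)>0.$$

This proves the second assertion, and shows that a best binary strategy hits weights $a_0\ge a_1\ge\cdots$. Hence $a_t$ is at most the $(t+1)$th largest member of the multiset $\{w_i\beta^k:1\le i\le N,\ k\ge0\}$. Equality holds for all $t$ exactly for greedy play. Finally, $L=\sum_ta_t/(1-c\sum_{s<t}a_s)$ is strictly increasing in every $a_t$. □

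Greedy play reaches a balanced state from $y$ within $N\operatorname{osc}y$ rounds, because until then each round lowers $\sum_i(y_i-\min_jy_j)$ by one. From a sorted balanced state it hits $1,\dots,N$ in turn, stays balanced, and returns to its starting state. A different resolution of ties only relabels the options. We call $N$ consecutive greedy rounds from a balanced state a *loop*.

Put $q=\beta^{1/N}$ and $\rho=(1-q)/(1-\beta)\ge1/N$. The *ideal rotation* of [3] is greedy play from the state $y^*$ with bets $p^*$, where

$$y_k^*=\frac{N+1-2k}{2N},\qquad p_k^*=\rho q^{k-1}.\tag{5}$$

In the loop from a sorted balanced state $y$, option $k$ is hit when its coordinate is $y_k+(k-1)/N$. This is the largest coordinate of a balanced state, so it lies in $[0,(N-1)/N]$. Therefore

$$|y_k-y_k^*|\le\frac{N-1}{2N}.\tag{6}$$

## 4. Costs, Loops and Cycles

From now on $\beta\ge1/2$, so $\eta<0.7$.

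### 4.1. The Cost of a Round

Define

$$g(x)=\frac{1-\beta^x}{1-\beta},\qquad A=g'(1/N),\qquad E(y)=\frac1\eta\ln\Big(\frac1N\sum_ie^{\eta y_i}\Big).$$

On states, $E\ge0$. Define $d_t\in[0,1]$ by $\beta^{d_t}=\sum_ip_i^t\beta^{\ell_i^t}$. Then $d_t=1/N+E(y^t)-E(y^{t+1})$. The *cost* of round $t$ is $c_t=\rho+A(d_t-1/N)-\langle p^t,\ell^t\rangle$. Summation gives

$$L=\rho T+AE(y^0)-D,\qquad D=AE(y^T)+\sum_tc_t.\tag{7}$$

The adversary thus minimizes the *deficit* $D$.

Let $J(d)=\rho+A(d-1/N)-g(d)$. Since $g(d_t)=\sum_ip_i^tg(\ell_i^t)$, we have $c_t=J(d_t)+\sum_ip_i^t(g(\ell_i^t)-\ell_i^t)$. As $g''=-\eta g'$, these two parts can be written as

$$c_t=\frac{\eta\gamma}2\Big(d_t-\frac1N\Big)^2+\frac{\eta\gamma'}2\sum_ip_i^t\ell_i^t(1-\ell_i^t),\tag{8}$$

where $\gamma,\gamma'$ are values of $g'$ on $[0,1]$. They lie in $[1/2,3/2]$ and equal $1+O(\eta)$. In particular $0\le c_t\le\eta$, and the ideal rotation has zero cost.

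For $\ell^t=e_i$ we have $g(d_t)=p_i^t$, so $c_t\ge\eta(p_i^t-\rho)^2/9$. Since $c_t$ is concave in $\ell^t$, in general

$$c_t\ge\frac\eta9\sum_i\ell_i^t(p_i^t-\rho)^2.\tag{9}$$

We also use the coordinates $b_i^t=\eta^{-1}\ln(p_i^t/\rho)$, which satisfy

$$b^{t+1}=b^t-\ell^t+d_t\mathbf 1.\tag{10}$$

**Lemma 2.** *(a) An optimal strategy has $\sum_tc_t\le N\ln(1/w_{\min})+(N+1)\eta$. If $y^0$ is balanced, it has $D\le(N+1)\eta$.*

*(b) If $M\ge2$, $b_i^0\ge-M$, and $b_i^t<-2M$ for some $t$, then the total cost is at least $\frac\eta9(M-1)\rho^2(1-e^{-\eta M})^2$.*

**Proof:** (a) Play greedily until a balanced state $y$ appears, and sort it. This takes at most $N\ln(1/w_{\min})/\eta$ rounds. If the game ends sooner, $c_t\le\eta$ already gives the bound. Otherwise play $(\mathbf 1+y-y^*)/N$ for $N$ rounds, as (6) permits, and continue with the ideal rotation. Whenever the game ends, the state is balanced, so Hoeffding's lemma gives $E(y^T)\le\eta/8$. This bounds the optimal deficit as claimed.

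(b) By (10), $b_i$ falls by at most $\ell_i$ in a round. After its last passage below $-M$ before time $t$, option $i$ must therefore receive a total penalty of at least $M-1$ while $p_i<\rho e^{-\eta M}$. Apply (9). □

### 4.2. Exchange of Loops

A *run* is a maximal sequence of consecutive greedy rounds. Suppose that two runs of an optimal strategy contain loops. We may delete either loop and repeat the other, relabeling later rounds as necessary. By optimality the two loops produce equal losses. We can therefore move loops into one fixed run until no other run contains any.

We call the resulting optimal strategy *reduced*. The rounds before and after its distinguished run are its *opening* and *ending*. If there is no loop at all, the whole game is the opening. Reduction preserves the number of non-greedy rounds and their support sizes.

### 4.3. Perturbation along a Cycle

Form a multigraph on the options as follows. For each round $t$, join $i_t$ to every other option in the support of $\ell^t$. Any $N$ edges contain a cycle, where two parallel edges count as a cycle.

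Orient a cycle. For each of its edges $a\to a'$, add $e_a-e_{a'}$ to a vector $x^t$ belonging to the round of that edge. The edges of a round form a star, so in each round used by the cycle $x^t$ is a difference of two distinct unit vectors. Put $u^t=-\sum_{r<t}x^r$. These vectors have zero sum and entries in $\{0,\pm1\}$. They vanish outside the time span of the cycle.

The penalties $\ell^t+sx^t$ are feasible for small $|s|$, and they produce the states $y^t+su^t$. Let $\operatorname{Cov}_t$ and $V_t$ denote covariance and variance under $p^t$. Differentiating twice at $s=0$ gives

$$\frac{L''}\eta=\sum_t\Big[2\operatorname{Cov}_t(u^t,x^t)+\eta\operatorname{Cov}_t\big((u^t-\langle p^t,u^t\rangle)^2,\ell^t\big)\Big],\tag{11}$$

with the square taken coordinatewise. An optimal strategy has $L''\le0$. Since $x^t=u^t-u^{t+1}$, summation by parts gives

$$\sum_t\big[V_t(u^t)-V_{t+1}(u^t)\big]=-\sum_t\operatorname{Cov}_{t+1}(u^t+u^{t+1},x^t).\tag{12}$$

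## 5. Optimality of Greedy Play in Long Games

A loop from equal weights has positive cost. By Lemma 2(a), the best binary strategy then falls short of $L_{\max}$ by an amount linear in $T$. Nevertheless, a bounded number of exceptional rounds recovers the exact optimum.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $\beta\ge1/2$ and $K=(N/\eta)^C\ln(1/w_{\min})$. For every $T$, every optimal solution of Problem 1 is greedy in all but at most $K$ rounds. Some optimal solution is greedy in all rounds $K\le t<T-K$.*

**Proof:** Call $N^2$ consecutive rounds a *window*. Put $\epsilon=(\eta/N)^{C_0}$, with $C_0$ a large absolute constant. We show that, in an optimal strategy, every window of total cost at most $\epsilon$ contains a loop. The opening and ending of a reduced strategy then have at most $N^2(2+\sum_tc_t/\epsilon)$ rounds together, and Lemma 2(a) completes the proof.

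*Step 1: such a window is close to the ideal rotation.* Write $\approx$ for equality up to $\sqrt\epsilon$ times a fixed power of $N/\eta$. Since $\ell^t_{i_t}\ge1/N$, (9) gives $b^t_{i_t}\approx0$. Then (8) gives $\ell^t\approx e_{i_t}$ and $d_t\approx1/N$.

If the index $i_t$ next occurs at time $t+k$ in the window, (10) gives $0\approx-1+k/N$, so $k=N$. Thus $i_t$ runs periodically through all options. By (10) again, bets and penalties agree up to $\approx$ with those of a relabeled ideal rotation. In particular the states are balanced and every binary round is greedy.

Suppose that the window contains no loop. Then each of its $N$ blocks of $N$ rounds contains a fractional round. Take one edge from each block. We obtain a cycle of $n\le N$ edges, all from different rounds. We show that (11), evaluated with the same $x^t$ on the ideal rotation, is at least $0.07\rho n$. For large $C_0$ the actual $L''$ is then positive, which is a contradiction.

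*Step 2: rewriting (11).* On the ideal rotation $p^t=qp^{t+1}+(1-q)e_{i_t}$. With $z_t=u^t_{i_t}-\langle p^{t+1},u^t\rangle$ this gives

$$u^t_{i_t}-\langle p^t,u^t\rangle=qz_t,\qquad V_t(u^t)=qV_{t+1}(u^t)+q(1-q)z_t^2.$$

Since $A=\eta\rho q/(1-q)$, the second term in the bracket of (11) equals

$$\eta\rho\big[q^2z_t^2-V_t(u^t)\big]=A\big[V_t(u^t)-V_{t+1}(u^t)\big]-\eta\rho q(1-q)z_t^2.$$

By (12), expression (11) therefore equals

$$\sum_tG_t-\eta\rho q(1-q)\sum_tz_t^2,\quad\text{where } G_t=2\operatorname{Cov}_t(u^t,x^t)-A\operatorname{Cov}_{t+1}(u^t+u^{t+1},x^t).$$

*Step 3: estimates.* We have $\|p^*\|^2=\tanh(\eta/2N)\coth(\eta/2)\le(1+\eta^2/12)/N$. Each $u^t$ has zero sum and $\|u^t\|^2\le n$. Hence, for all $r,t$,

$$|\langle p^r,u^t\rangle|\le\|p^*-\mathbf 1/N\|\sqrt n\le\mu\sqrt{n/N}\le\mu,\qquad\mu=0.21.$$

Each option is hit $N$ times in the window, so $\sum_t(u^t_{i_t})^2\le nN$. The triangle inequality gives $\sum_tz_t^2\le(1+\mu)^2nN$. As $1-q\le\eta/N$, the subtracted term is at most $\eta^2(1+\mu)^2\rho n\le0.72\rho n$.

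Only the $n$ rounds of the cycle can have $G_t\ne0$. Consider one of them, with $x^t=\pm(e_i-e_j)$ and $i=i_t$. Put $P=p_j^t\in[\beta\rho,\rho]$ and $B=\eta/(1-\beta)$. Then

$$Ap_i^{t+1}=B\beta\rho,\qquad Ap_j^{t+1}=BP,\qquad B\beta\le1\le B.$$

Write each covariance as a mean of products minus a product of means. For $k\in\{i,j\}$, coordinate $u_k$ moves either from $0$ to $\pm1$ or from $\pm1$ to $0$. Its contribution to the means of products is $Ap_k^{t+1}$ or $2p_k^t-Ap_k^{t+1}$, respectively. It follows that

$$G_t\ge B\beta\rho+(2-B)P-2\mu(\rho-P)-2\mu B(P-\beta\rho).$$

The right side is affine in $P$. Its endpoint values are $\rho[2\beta-2\mu(1-\beta)]$ and $\rho[2-\eta(1+2\mu)]$, both at least $0.79\rho$. So (11) is at least $(0.79-0.72)\rho n$, as required. □

## 6. Games with Slow Adaptation

In this section $O(\cdot)$ hides a factor polynomial in $N$, unless stated otherwise. The letter $C$ denotes sufficiently large absolute constants, and we assume $\eta\le N^{-C}$. Put $\tau=T\eta^2/N^2$.

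### 6.1. The Maximum Loss

We shall see that the deficit has three parts, due to the fractional rounds, the loops, and the final state.

Let $\mathcal I$ be the set of vectors whose coordinates, taken modulo 1, are $N$ equally spaced points of the circle. Let $Q(y)$ be the squared distance from $y$ to $\mathcal I$. It is unchanged by permutations, integer shifts of coordinates, and addition of multiples of $\mathbf 1$. Put $|\theta|_{\mathbb Z}=\sum_i\operatorname{dist}(\theta_i,\mathbb Z)$.

**Lemma 3.** *A sorted balanced state has $Q(y)=\|y-y^*\|^2$. For all vectors $y,\theta$ we have $Q(y)\le N$ and $|Q(y)-Q(y-\theta)|\le\frac{N-1}N|\theta|_{\mathbb Z}$.*

**Proof:** We use the usual reflection argument. By continuity assume $y_1>\dots>y_N>y_1-1$. If $v\in\mathcal I$ violates one of these inequalities, its reflection in the corresponding hyperplane lies in $\mathcal I$ and is closer to $y$. The points of $\mathcal I$ satisfying all of them are $y^*+c\mathbf 1$, and the closest of these is $y^*$.

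By invariance and (6), every vector has a nearest point of $\mathcal I$ within $(N-1)/2N$ in each coordinate. Hence $Q\le N$ and $Q(y+x)\le Q(y)+\frac{N-1}N\|x\|_1+\|x\|^2$. Subdividing the segment from $y$ to $y+x$ removes the last term. □

For $\theta$ with integer sum, let $R(\theta)$ be the least $\|a\|^2$ over zero-sum vectors $a\in y^0+\frac TN\mathbf 1-\theta+\mathbb Z^N$. Any zero-sum vectors $a,x$ satisfy

$$\|a-x\|^2-\|a\|^2\ge\sum_i\big(x_i^2-|x_i|\operatorname{osc}a\big).\tag{13}$$

So every balanced candidate attains $R(\theta)$. An unbalanced candidate does not, since moving a unit from its largest to its smallest coordinate improves it.

If $a$ attains $R(\theta+\ell)$ for a penalty vector $\ell$, then every $a+\ell-e_i$ is a candidate for $R(\theta)$. Averaging with weights $\ell_i$ gives

$$R(\theta)\le R(\theta+\ell)+\omega(\ell).\tag{14}$$

For a finite list $\lambda=(\lambda^j)$ of penalty vectors with sum $\theta$, put $\omega(\lambda)=\sum_j\omega(\lambda^j)$ and

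$$F(\lambda)=\omega(\lambda)+\tau Q(y^0-\theta)+R(\theta).$$

By (14), $F\ge R(0)$. The minimum $F_{\min}$ is attained by a list of at most $N-1$ vectors. Indeed, along a cycle as in Section 4.3, $\theta$ is constant and $\omega$ is concave, so some entry can be driven to zero without increasing $F$. Once no cycle remains, discard the unit vectors. Compactness gives a minimizer.

**Proposition 2.** *Let $y^0$ be balanced, and put $\varepsilon=(1+\tau)\eta^{1/3}$. The minimum deficit is $\frac\eta{2N}[F_{\min}+O(\varepsilon)]$, and*

$$L_{\max}-L_{\rm gr}=\frac\eta{2N}\big[F(\emptyset)-F_{\min}+O(\varepsilon)\big].\tag{15}$$

*Every optimal strategy has $p_i^t=1/N+O(\eta^{1/3})$ throughout. With $\Omega=\sum_t\omega_t$, it has a time $s$ at which*

$$F(\ell^0,\dots,\ell^{s-1})\le\Omega+\tau Q(y^s)+\|y^T\|^2\le F_{\min}+O(\varepsilon).\tag{16}$$

**Proof:** *Upper bound on the deficit.* For small $\eta\|y\|$ we have $E(y)=\frac\eta{2N}\|y\|^2(1+O(\eta\|y\|))$. At states of size $O(1)$, therefore, $d_t-1/N=O(\eta)$ and $c_t=\frac\eta{2N}\omega_t+O(\eta^2)$. If the round is also binary, then

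$$d_t-\frac1N=\frac\eta N\Big(y^t_{i_t}-\frac{N-1}{2N}\Big)+O(\eta^2).\tag{17}$$

By (8) and Lemma 3, a loop from $y$ costs $\frac{\eta^3}{2N^2}Q(y)+O(\eta^4)$.

Play a list $\lambda$ of at most $N-1$ vectors and then play greedily. All states have size $O(1)$, and they are balanced from round $N^2+N$ on. If $T\ge N^2+N$ or $\lambda=\emptyset$, the deficit is thus $\frac\eta{2N}[F(\lambda)+O((1+\tau)\eta)]$. If $T<N^2+N$, the empty list suffices, since $F(\emptyset)=R(0)+O(\eta^2)$.

*Bounds on the states.* An optimal strategy has $D=O(\eta)$. Lemma 2(b), with $M$ a suitable polynomial in $N$ times $\eta^{-2/3}$, gives $b_i^t\ge-O(\eta^{-2/3})$. Since the bets sum to one, $p_i^t=1/N+O(\eta^{1/3})$ and $\|y^t\|=O(\eta^{-2/3})$. Then (8) gives $\Omega+\|y^T\|^2=O(1)$ and

$$\frac{2N}\eta D=\Omega+\|y^T\|^2+N\sum_t\Big(d_t-\frac1N\Big)^2+O(\eta^{1/3}).\tag{18}$$

*The sum in (18).* Divide the game into blocks of $mN$ rounds, where $m=\lceil\eta^{-1/3}\rceil$. Call a complete block *good* if its cost is at most $\eta^{7/3}$. All but $O(\eta^{-5/3})$ rounds lie in good blocks.

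Consider a good block starting at time $r$. On it, (8) and the Cauchy–Schwarz inequality give $\sum\omega_t=O(\eta^{4/3})$ and $\sum|d_t-1/N|=O(\eta^{1/2})$. For $0\le k<mN$ put $\alpha_k=b_i^r-j$, where $i=i_{r+k}$ and $j$ counts the earlier rounds of the block with $i_t=i$. By (3) and (10),

$$b^{r+k}_{i_{r+k}}=\alpha_k+k/N+O(\eta^{1/2}).$$

Moreover $g(d_t)=p^t_{i_t}+O(\omega_t)$. Hence, for $t=r+k$,

$$\frac N\eta\Big(d_t-\frac1N\Big)=\big(1+O(\eta^{1/3})\big)\Big(\alpha_k+\frac kN\Big)+O\Big(\eta^{1/2}+\frac{\omega_t}\eta\Big).\tag{19}$$

We claim that

$$\sum_k(\alpha_k+k/N)^2\ge mQ(y^r)-O(1).\tag{20}$$

List the multiset $\{b_i^r-j:1\le i\le N,\ j\in\mathbb Z\}$ as a non-increasing sequence $(h_n)_{n\in\mathbb Z}$ with $h_0\in[0,1)$. Then $h_{n+N}=h_n-1$ and $|h_n+n/N|\le2$. The $\alpha_k$ occupy distinct positions in this sequence. Sorting them in decreasing order does not increase the sum in (20). So we may assume $\alpha_k=h_{n(k)}$ with $n(k)-k$ non-decreasing.

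Split the indices $k$ into $m$ consecutive groups of $N$. If $n(k)-k$ is constant on a group, its $\alpha_k$ are the coordinates of $b^r$ modulo 1, so the group contributes at least $Q(y^r)$. If $|n(k)-k|\ge N(N+2)$ somewhere in a group, it contributes at least $N^2\ge Q(y^r)$. By monotonicity there are at most $2N(N+2)$ other groups. This proves (20).

The additive errors in (19) have Euclidean norm $O(\eta^{1/3})$ over the block. By the triangle inequality and (20), the block satisfies $(N/\eta)^2\sum(d_t-1/N)^2\ge mQ(y^r)-O(1)$. Choose $s$ to minimize $Q(y^s)$, and sum over the good blocks. Then (18) gives

$$\frac{2N}\eta D\ge\Omega+\|y^T\|^2+\tau Q(y^s)-O(\varepsilon).$$

Repeated use of (14) gives the first inequality of (16). All the remaining assertions now follow from the upper bound and (7). □

### 6.2. Exact Optimality of the Greedy Strategy

**Proposition 3.** *Let $y^0$ be balanced, let $\bar y$ be the final state of greedy play, and put $\delta=1-\operatorname{osc}\bar y$. If*

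$$\sigma:=\delta-\frac{N-1}N\tau\ \ge\ N^C\eta^{1/6},$$

*then the optimal solutions of Problem 1 are exactly the greedy strategies.*

**Proof:** Note that $\tau\le2$. We first show that an optimal strategy is almost binary.

Let $\phi$ be the function of period 1 equal to $x(1-x)$ on $[0,1]$. It is even and subadditive, and $\phi(x)+x^2\ge|x|$ for all real $x$. Put $X=\Omega+\|y^T\|^2-\|\bar y\|^2$ and $\theta^t=\sum_{r<t}\ell^r$. We can write $R(\theta^t)=\|\bar y-x\|^2$, where $x$ has zero sum and $x\equiv\theta^t$ modulo $\mathbb Z^N$. By subadditivity, (14) and (13),

$$X\ge\sum_i\phi(x_i)+\|\bar y-x\|^2-\|\bar y\|^2\ge\delta\|x\|_1\ge\delta|\theta^t|_{\mathbb Z}.$$

For $t=T$ the same chain holds with $x=\bar y-y^T$.

By (16), the inequality $F_{\min}\le F(\emptyset)$, and Lemma 3,

$$X\le(\delta-\sigma)|\theta^s|_{\mathbb Z}+O(\eta^{1/3})\le(1-\sigma/\delta)X+O(\eta^{1/3}).$$

Hence $\|\bar y-y^T\|_1\le X/\delta=O(\eta^{1/3}/\sigma)$. By (13), also $\Omega\le X+\|\bar y-y^T\|_1=O(\eta^{1/3}/\sigma)$.

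Suppose that there is a fractional round, and let $t$ be the last one. The later rounds are greedy by Lemma 1. Let $j\ne i_t$ be in the support of $\ell^t$, and put $v=e_{i_t}-e_j$. The derivative $D'$ of the deficit as $\ell^t$ moves in direction $v$ must vanish. It equals

$$D'=\langle Ap^{t+1}-p^t,v\rangle-A\langle p^T,v\rangle+\sum_{r>t}J'(d_r)\langle p^{r+1}-p^r,v\rangle.$$

In every round $\langle p^{r+1}-p^r,v\rangle=-\frac\eta N\langle\ell^r,v\rangle+O(\eta^{4/3})$. So the first term is at most $-\frac\eta N(1-2\Omega)+O(\eta^{4/3})$. The second is at most $\frac\eta N\operatorname{osc}y^T+O(\eta^2)$.

For the sum we use $J'(d)=\eta(1+O(\eta))(d-1/N)$. The state becomes balanced within $O(\eta^{-2/3})$ rounds. These rounds have $d_r-1/N=O(\eta^{1/3})$ and contribute $O(\eta^{5/3})$ in total. Afterwards (17) gives $|d_r-1/N|\le\frac\eta N\cdot\frac{N-1}{2N}+O(\eta^2)$, and at most $2T/N+4$ rounds hit $i_t$ or $j$. The sum is therefore at most $\frac\eta N\cdot\frac{N-1}N\tau+O(\eta^{4/3})$.

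Altogether $\frac N\eta D'\le-\sigma+O(\eta^{1/3}/\sigma)<0$, a contradiction. The strategy is thus binary, and Lemma 1 applies. □

For equal weights this condition is asymptotically sharp.

**Corollary 1.** *Let the initial weights be equal and let $N\mid T$. Then*

$$L_{\max}=\frac TN\sum_{k=0}^{N-1}\frac1{N-k(1-\beta)}+\frac{\eta\tau}{2N}\sum_{k=1}^N\Big(|y_k^*|-\frac1{2\tau}\Big)_+^2+O\big((1+\tau)\eta^{4/3}\big),$$

*and the first term is $L_{\rm gr}$. Fix $N$ and $\epsilon>0$, and let $\eta$ be small enough. Greedy play is exactly optimal if $T\eta^2\le(1-\epsilon)\frac{N^3}{N-1}$, and it is not optimal if $T\eta^2\ge(1+\epsilon)\frac{N^3}{N-1}$.*

**Proof:** Given a list $\lambda$, let $x\equiv-\theta$ attain $R(\theta)$, and relabel so that $x$ is sorted. Then

$$F(\lambda)\ge\sum_k\big[\phi(x_k)+x_k^2\big]+\tau Q(x)\ge\sum_k\big[|x_k|+\tau(x_k-y_k^*)^2\big].$$

The last sum is least at $\xi_k=\operatorname{sign}(y_k^*)\,(|y_k^*|-\frac1{2\tau})_+$, where it equals $F(\emptyset)-\tau\|\xi\|^2$. The list of vectors $(1-\xi_k)e_k+\xi_ke_{N+1-k}$, for $\xi_k>0$, attains this value. Now (15) gives the formula.

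Above the stated threshold, the second term is at least a positive constant times $\eta\tau$, so it dominates the error. Below the threshold, Proposition 3 applies with $\delta=1$. □

The standard tuning $\eta=\sqrt{8\ln N/T}$ of [11] lies below the threshold, because $8\ln N<N^3/(N-1)$ for all $N\ge2$. With this tuning, equal weights, and $T$ a large multiple of $N$, the theorem of [2] holds without its binary hypothesis.

### 6.3. The Number of Fractional Rounds

We now return to arbitrary initial weights.

**Proposition 4.** *For every $N$ and $\kappa>0$ there are $\eta_0,K_0>0$ such that the following holds whenever $w_{\min}\ge\kappa$ and $\eta\le\eta_0$. For every $T$, every optimal strategy has at most $K_0/\eta$ non-greedy rounds, and*

$$\sum_t\big(|\operatorname{supp}\ell^t|-1\big)\le N-1.$$

*In particular, it has at most $N-1$ fractional rounds.*

**Proof:** Here all constants may depend on $N$ and $\kappa$. We may assume that the strategy is reduced. Lemma 2, with $M$ a large multiple of $1/\eta$, gives a constant $p_0>0$ such that $p_i^t\ge p_0$ throughout. So there is an integer $H=O(1/\eta)$ with $H>2N\max_t\operatorname{osc}y^t$.

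*There are no cycles of short duration.* Consider a cycle whose rounds span a time $W$. Taylor's formula gives

$$V_t(u^t)-V_{t+1}(u^t)=\eta\operatorname{Cov}_t\big((u^t-\langle p^t,u^t\rangle)^2,\ell^t\big)+O(\eta^2).$$

By (11) and (12), $L''/\eta=\sum_tV_t(x^t)+O(\eta+W\eta^2)$. Every nonzero $x^t$ has $V_t(x^t)\ge2p_0$. Hence, for some constant $c>0$, the edges from any $c/\eta^2$ consecutive rounds form a forest.

*The opening and ending are short.* By (4), any $H$ consecutive binary rounds hit every option. Consider $2H+N$ consecutive binary rounds. The weights they hit are non-increasing by Lemma 1, and every option is hit in the last $H$ of them. So the first $H+N$ are greedy, and they contain a loop.

In the opening and the ending, every $2H+N$ consecutive rounds therefore include a fractional round. By the forest property, each of the two has fewer than $N(2H+N)$ rounds. This proves the first assertion. It also proves the second if $T\le c/\eta^2$ or if the ending is empty.

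*A long game has no ending.* Suppose that $T>c/\eta^2$ and the ending is not empty. The ending is an optimal, non-greedy strategy for a game of $O(1/\eta)$ rounds from a balanced state. Let $\bar y$ be the final state of greedy play in that game. Proposition 3 forces $\delta=1-\operatorname{osc}\bar y=O(\eta^{1/6})$. By Proposition 2, the deficit of the ending is at least $\frac\eta{2N}[\|\bar y\|^2-O(\eta^{1/3})]$.

Extend the ending backwards by whole loops of total length between $c/(3\eta^2)$ and $c/(2\eta^2)$. The result is optimal for a longer game, which has the same $\bar y$ up to relabeling. From here on, $\tau$ and $F$ refer to this longer game, so $\tau$ lies between two positive constants. Adding the cost of the loops, its minimum deficit is at least $\frac\eta{2N}[F(\emptyset)-O(\eta^{1/3})]$. Hence $F_{\min}\ge F(\emptyset)-O(\eta^{1/3})$.

Sort $\bar y$, put $\xi=1/(2N)$, and let $\lambda$ consist of the single vector $\xi e_1+(1-\xi)e_N$. With $x=\xi(e_1-e_N)$,

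$$F(\lambda)\le2\xi(1-\xi)+\tau\|\bar y-x-y^*\|^2+\|\bar y-x\|^2=F(\emptyset)-\frac\tau{2N^2}+\frac{(1+\tau)\delta}N.$$

For small $\eta$ this is a contradiction. □

### 6.4. Sharpness and Complexity

Although the fractional rounds are few, choosing them involves a packing problem.

**Proposition 5.** *(a) For every $N$ and all small $\eta$, there is a game with $w_{\min}\ge1/(2N)$ in which every optimal strategy has $N-1$ fractional rounds.*

*(b) Problem 1 is strongly NP-hard. Unless P = NP, it has no fully polynomial approximation scheme, even with $T$ written in unary.*

**Proof:** Both parts use $y^0=y^*+a$, where $a$ has zero sum and $\|a\|_1\le1/(12N)$. This state is balanced, so $w_{\min}\ge1/(2N)$. Given $\zeta\le N^{-C}$, take $\eta\le\zeta^9N^{-C}$ and a multiple $T$ of $N$ with $\zeta^{-2}\le\tau\le2\zeta^{-2}$. The errors $O(\varepsilon)$ of Proposition 2 are then at most $\zeta/4$.

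Write each member $\lambda^j$ of a list as the unit vector of a largest entry plus a vector $x^j$. Each $x^j$ has zero sum and at most one negative entry, and $\omega(\lambda^j)=\|x^j\|_1-\|x^j\|^2$. We claim that $F(\lambda)\le F_{\min}+\zeta$ implies

$$\omega(\lambda)\le F(\lambda)-\|y^*\|^2+O(\zeta),\qquad\sum_j\|x^j\|_1\le\frac1{4N},\qquad\sum_jx^j=a+O(\zeta).\tag{21}$$

To see this, write $a$ as a sum of vectors $f(e_k-e_i)$ whose positive amounts $f$ total $\|a\|_1/2$. The list of the vectors $(1-f)e_i+fe_k$ shows that $F_{\min}\le\|a\|_1+\|y^*\|^2$. Hence $\lambda$ has $Q(y^0-\theta)=O(\zeta^2)$. The balanced vector attaining $R(\theta)$ has the same value of $Q$, so $R(\theta)\ge\|y^*\|^2-O(\zeta)$ by Lemma 3. This gives the first part of (21), and (3) gives the second. Consequently $y^*+a-\sum_jx^j$ is sorted and balanced, and Lemma 3 gives the third.

(a) Take $a=(-1,\dots,-1,N-1)/(24N^2)$ and $\zeta$ small. By (16), the claim applies to an initial segment of every optimal strategy. So each $k<N$ is the negative entry of some $x^j$. This requires $N-1$ fractional rounds, and Proposition 4 allows no more.

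(b) In 3-PARTITION we are given $3n$ integers $s_k\in(Z/4,Z/2)$ with total $nZ$, and we ask whether they can be split into $n$ groups of sum $Z$. This problem is NP-complete even when $Z$ is bounded by a polynomial in $n$ [12].

Put $N=4n$, $\alpha=1/(24NnZ)$ and $\zeta=\alpha^2N^{-C}$. Let $a_k=\alpha s_k$ for $3n$ *item* options, and $a_k=-\alpha Z$ for $n$ *bin* options. Put $F_0=\|y^*\|^2+\|a\|_1-\|a\|^2$.

If a partition exists, use one penalty vector per group. It gives $\alpha s_k$ to each item of the group and $1-\alpha Z$ to a bin of its own. This list has $F=F_0$.

Conversely, suppose that a minimizing list has $F(\lambda)\le F_0+\zeta$. Put $m_k=\sum_j|x_k^j|$ and $\mu_k=\max_j|x_k^j|$. By (21), $|a_k|-O(\zeta)\le m_k\le1/4$, and

$$\sum_k\big[m_k-m_k^2+m_k(m_k-\mu_k)\big]\le\omega(\lambda)\le\sum_k\big(|a_k|-a_k^2\big)+O(\zeta).$$

The function $m-m^2$ is increasing and 1-Lipschitz on $[0,1/2]$, and $m_k\ge\alpha/2$. Hence $m_k-\mu_k=O(\zeta/\alpha)$ for every $k$.

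Assign each option $k$ to an index $j$ attaining $\mu_k$. Up to an error $O(\zeta/\alpha)$, the entry $x_k^j$ equals $a_k$ for that index and zero for all others. The numbers $a_k$ assigned to one index thus have sum $O(\zeta/\alpha)$. This sum is an integer multiple of $\alpha$, so it is zero by the choice of $\zeta$. Each index receives at most one bin, because $x^j$ has at most one negative entry. We have found a partition.

By (7) and Proposition 2, knowing $L_{\max}$ within $\eta\zeta/(16N)$ therefore decides the instance. We can take $\beta=1-1/M$, with the integers $M$ and $T$ polynomial in $n$. Replacing the weights by the normalized integers $\lfloor M'e^{\eta y_i^0}\rfloor$ changes the loss of every strategy by $O(T/M')$, so a polynomial $M'$ suffices. All numbers in the instance, and the reciprocal of the gap, are polynomially bounded. Since $L_{\max}\le T$, both assertions follow. □

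## 7. Conclusion

Greedy play remains optimal outside a bounded number of rounds when the binary restriction is dropped, for any number of options and any $\beta\ge1/2$. Against a slowly adapting player, at most $N-1$ rounds are fractional. Under the condition of Proposition 3 none is, whereas the general problem is strongly NP-hard.

We have not proved Proposition 1 for $\beta<1/2$, and we do not know whether its bound can be made independent of the initial weights. The results of Section 6 require small $\eta$, and their constants have not been optimized. Our hardness proof uses unequal initial weights, so it leaves the complexity for equal weights open.
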